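\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the exit asymptotics for Brownian motion in a truncated Weyl chamber}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K\"onig and Schmid found the asymptotic probability that a Brownian motion in fixed dimension stays for a long time in a Weyl chamber of type A, C or D that is cut off by a growing cube. We give a short proof of their theorem which treats the three types together. The probability is the expected sign of a trigonometric polynomial at the endpoint of a free Brownian motion. We expand this expectation in a sine series and in a power series, and one lemma, based on the maximum modulus principle, bounds both remainders. The same lemma gives their large-deviation principle in diverging dimension for types A and C, provided that the time is at least nine times the squared scale of the cube. We correct one constant in type D and the rate function in type C.
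\end{abstract}

\section{Introduction}

The subject of this paper is the probability that a Brownian motion survives for a long time in a Weyl chamber with a growing cut-off. Let $B=(B(t))_{t\ge0}$ be a standard Brownian motion in $\R^k$, started at $x$ under $\P_x$. Put $I=(-\frac\pi2,\frac\pi2)$ and
\[
W_A=\{x\in\R^k\colon x_1<\dots<x_k\},\qquad h_A(x)=\prod_{i<j}(x_j-x_i).
\]
In $W_A$ the survival probability decays like a multiple of $h_A(x)t^{-k(k-1)/4}$, see \cite{G99}. In the bounded set $W_A\cap I^k$ it decays like $\e^{-\lambda t}$, where $\lambda=\frac12\sum_{i=1}^k i^2$ is the principal Dirichlet eigenvalue of $-\frac12\Delta$. K\"onig and Schmid \cite{KS10} described the passage from one behaviour to the other. We state their main theorem in brief here. The complete statement is Theorem~\ref{thm-exit} together with Proposition~\ref{prop-soft}.

\begin{theorem}[K\"onig and Schmid]\label{thm-main}
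Fix $k\in\N$ and put $\alpha=k(k-1)/2$. There are constants $K_r\in(0,\infty)$, $r\in[0,\infty]$, such that for every $x\in W_A$, as $t\to\infty$,
\[
\P_x\big(B_{[0,t]}\subset W_A\cap r(t)I^k\big)\sim h_A(x)
\begin{cases}
K_0\,r(t)^{-\alpha}\e^{-\lambda t/r(t)^2}&\text{if }1\ll r(t)\ll\sqrt t,\\
K_r\,t^{-\alpha/2}&\text{if }r(t)/\sqrt t\to r\in(0,\infty),\\
K_\infty\,t^{-\alpha/2}&\text{if }r(t)\gg\sqrt t.
\end{cases}
\]
Moreover, $K_r\to K_\infty$ as $r\to\infty$, and $K_r\sim K_0r^{-\alpha}\e^{-\lambda/r^2}$ as $r\downarrow0$.
\end{theorem}

The difficulty is that the rescaled starting point, $x/r(t)$ or $x/\sqrt t$, approaches the boundary, where the leading term vanishes. Error terms must therefore be bounded relative to that term. In \cite{KS10} the transition density is obtained from Karlin--McGregor formulas and expanded in eigenfunctions. Quotients of eigenfunctions are then estimated through row operations and Schur polynomials. The two polynomial regimes need two further results: Grabiner's asymptotics, and a theorem of Katori and Tanemura on starting the conditioned motion at the origin.

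We replace all of this by two observations. First, the survival probability equals $\E_x[\sign F(B(t)/r)]$ for an explicit trigonometric polynomial $F$ (Lemma~\ref{lem-reflect}), so the killed transition density is never needed. Second, a quotient such as $P/h_A$, with $P$ an antisymmetric polynomial, is itself a polynomial. It can therefore be estimated on the complex torus $\{|z_j|=j\}$, where the denominator has modulus at least one (Lemma~\ref{lem-divide}). Applied to Chebyshev polynomials, this settles the exponential regimes. Applied to monomials, it settles the polynomial ones. Only textbook facts enter, and Selberg's integral is quoted solely to write $K_\infty$ as a product of Gamma functions.

The eigenfunction estimate in \cite{KS10} is uniform in $k$, and it also yields a second theorem there. A different choice of torus recovers this uniformity, and with it the following result (see Theorem~\ref{thm-LDP}). The hypothesis in \cite{KS10} is $t_k\ge16r_k^2$.

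\begin{theorem}[Large deviations]
Let $t_k\ge9r_k^2>0$, and condition on $B_{[0,t_k]}\subset W_A\cap r_kI^k$. As $k\to\infty$, uniformly in the starting point, the empirical measure of the numbers $\sin(B_i(t_k)/r_k)$ satisfies a large-deviation principle with speed $k^2$. The rate function is $\frac12\iint\log|x-y|^{-1}\mu(\d x)\mu(\d y)$ minus its minimum over probability measures on $[-1,1]$.
\end{theorem}

Like \cite{KS10}, we also cover the chambers
\[
W_C=\{0<x_1<\dots<x_k\},\qquad W_D=\{|x_1|<x_2<\dots<x_k\}.
\]
Our value of $K_\infty$ in type D, and our rate function and limit law in type C, differ from those printed in \cite{KS10}. Remarks in Sections~\ref{sec-exit} and~\ref{sec-LDP} explain why.

Several of our ingredients are known. Lemma~\ref{lem-reflect} is an integrated form of the reflection principle for chambers and alcoves, see \cite{GZ92,G99} and \cite[Thm.~13]{DM09}. The eigenfunctions of alcoves go back to B\'erard \cite{B80}, and their divisibility by the principal one is stated in \cite[Prop.~12]{DM09}. The quotients are Weyl characters, which can also be bounded by representation theory; see \cite{LZ26} for recent estimates of such alternating sums. The product formula for the principal eigenfunction and the substitution $y=\sin x$ are taken from \cite{KS10}. Extracting the lowest term of a determinant at the origin is the method of \cite{G99}, and it is carried out with Schur functions in \cite{KIK08}. Bounding a holomorphic quotient on a contour that avoids the zeros of the denominator is a classical device, familiar from the division lemmas of Ehrenpreis and Malgrange. Our contribution is to use this device in place of the Schur function estimates, and to read off every regime from one expectation.

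Section~\ref{sec-exp} contains the two observations and the sine expansion. In Section~\ref{sec-exit} we add the power series and prove the main theorem. Section~\ref{sec-LDP}, on which the main theorem does not depend, treats diverging dimension.

\section{Reflection and eigenfunction expansion}\label{sec-exp}

We fix $Z\in\{A,C,D\}$ and write $W=W_Z$ and $h=h_Z$, where
\[
h_D(x)=h_A(x_1^2,\dots,x_k^2),\qquad h_C(x)=h_D(x)\prod_j x_j .
\]
Let $W_r=W\cap rI^k$ and $W_\infty=W$, and let $\tau_r$ be the exit time from $W_r$. Constants in $O(\cdot)$ depend only on $k$. The three types enter through the following data.
\[
\begin{array}{c|c|c|c|c}
Z&N&\rho_i&\alpha&\kappa\\\hline
A&\{0,1,2,\dots\}&i-1&k(k-1)/2&1\\
C&\{1,3,5,\dots\}&2i-1&k^2&2^k\\
D&\{0,2,4,\dots\}&2i-2&k(k-1)&2^{k-1}
\end{array}
\]
Let $M$ be the set of strictly increasing $m\in N^k$, and write $|m|=\sum m_j$, $m!=\prod m_j!$ and $x^m=\prod x_j^{m_j}$. The smallest element of $M$ is $\rho$. We have $h(x)=\det[x_j^{\rho_i}]$, which is homogeneous of degree $|\rho|=\alpha$. Up to a null set, $I^k$ is the disjoint union of $\kappa k!$ images of $W_1$ under permutations of the coordinates, combined in types C and D with sign changes.

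Call a function \emph{alternating} if it is antisymmetric in its $k$ arguments and, in addition, odd in each of them in type C and even in each of them in type D. Let $p_0,p_1,\dots$ be functions with $p_n(-x)=(-1)^np_n(x)$. If an alternating function has a unique expansion in the products $\prod_jp_{n_j}(x_j)$, then its coefficients $c_n$ are antisymmetric in $n$ and vanish outside $N^k$. Hence the expansion regroups as
\begin{equation}\label{regroup}
\sum_{n\in\N_0^k}c_n\prod_jp_{n_j}(x_j)=\sum_{m\in M}c_m\det[p_{m_i}(x_j)].
\end{equation}

With the sine taken coordinatewise, define on all of $\R^k$
\[
F(x)=h(\sin x)\prod_j\cos x_j,\qquad \sigma_r(x)=\sign F(x/r),\qquad \sigma_\infty(x)=\sign h(x).
\]
These functions are alternating. Since $(\sin a\pm\sin b)/(a\pm b)=1+O(a^2+b^2)$, a comparison factor by factor gives
\begin{equation}\label{Fh}
F(x)=h(x)\big(1+O(|x|^2)\big),\qquad |x|\le1 .
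\end{equation}

\begin{lemma}[Reflection]\label{lem-reflect}
Let $r\in(0,\infty]$, $t>0$ and $x\in W_r$. If a bounded Borel function $g$ is odd under the reflection in each hyperplane bounding $W_r$, then $\E_x[g(B(t));\tau_r>t]=\E_x[g(B(t))]$. In particular,
\begin{equation}\label{sign}
\P_x(\tau_r>t)=\E_x[\sigma_r(B(t))].
\end{equation}
\end{lemma}

\begin{proof}
If $y$ lies on one of these hyperplanes, then $\E_y[g(B(s))]=0$ for all $s\ge0$, by symmetry. The strong Markov property at $\tau_r$ thus gives $\E_x[g(B(t));\tau_r\le t]=0$.

The function $\sigma_r$ equals $1$ on $W_r$. Being alternating, it is odd across the walls of $W$, which are $x_i=x_{i+1}$, together with $x_1=0$ in type C and $x_1=-x_2$ in type D. For $r<\infty$ it is also odd across the faces of the cube, because $u\mapsto\pm\pi-u$ preserves $\sin u$ and changes the sign of $\cos u$.
\end{proof}

\begin{lemma}[Division]\label{lem-divide}
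Let $p_n$ be polynomials with $p_n(-z)=(-1)^np_n(z)$. For $m\in M$ put $P_m(z)=\det[p_{m_i}(z_j)]$. Then $P_m/h$ is a polynomial, and for any radii $1\le R_1<\dots<R_k$,
\begin{equation}\label{torus}
\max_{[-1,1]^k}|P_m/h|\le\max_{|z_1|=R_1,\dots,|z_k|=R_k}|P_m(z)/h(z)|.
\end{equation}
In particular, if $|p_n(z)|\le c^n$ for all $n$ and all complex $|z|\le k$, then
\begin{equation}\label{divide}
|P_m(x)|\le k!\,c^{|m|}\,|h(x)|,\qquad x\in[-1,1]^k.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $h$ is a product of pairwise non-proportional linear forms of the kind $z_j-z_i$, $z_j+z_i$ or $z_j$. Since $P_m$ is alternating, it vanishes wherever one of these factors does, so $h$ divides $P_m$. The maximum modulus principle, applied in one variable after another, gives \eqref{torus}. If $R_j=j$, every factor of $h$ has modulus at least $1$ on the torus, while $|P_m|\le k!\,c^{|m|}$ there.
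\end{proof}

We turn to the eigenfunctions. The functions
\[
\varphi_n(u)=\sin\big((n+1)(\tfrac\pi2-u)\big)=\cos u\;U_n(\sin u),\qquad n\ge0,
\]
form an orthogonal basis of $L^2(I)$, each with squared norm $\pi/2$. Here $U_0=1$, $U_1=2z$, $U_{n+1}=2zU_n-U_{n-1}$ are the Chebyshev polynomials. By induction, $U_n$ has the parity of $n$, has leading term $(2z)^n$, and satisfies $|U_n(z)|\le(2|z|+1)^n$. For $m\in M$ put
\[
\Phi_m(x)=\det[\varphi_{m_i}(x_j)],\qquad\lambda_m=\frac12\sum_i(m_i+1)^2 .
\]
The $\Phi_m$ are orthogonal in $L^2(I^k)$ with squared norm $k!(\pi/2)^k$. They satisfy $-\frac12\Delta\Phi_m=\lambda_m\Phi_m$ and $\E_x[\Phi_m(B(t))]=\e^{-t\lambda_m}\Phi_m(x)$.

Since $U_{\rho_i}$ involves only the powers $z^{\rho_1},\dots,z^{\rho_i}$, we have $\Phi_\rho=2^\alpha F$. This function is positive in $W_1$ and vanishes on its boundary. So the principal Dirichlet eigenvalue of $W_1$ and its $L^2(W_1)$-normalised eigenfunction are
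\begin{equation}\label{principal}
\lambda=\lambda_\rho,\qquad f=\sqrt\kappa\,(2/\pi)^{k/2}\,\Phi_\rho=\sqrt\kappa\,(2/\pi)^{k/2}\,2^\alpha F .
\end{equation}
Let $q_m$ be the least number such that $|\Phi_m|\le q_m|\Phi_\rho|$ on $\R^k$. Then \eqref{divide} with $p_n=U_n$ shows that $q_m\le k!(2k+1)^{|m|}$. Therefore
\[
\eps(t):=\sum_{m\in M\setminus\{\rho\}}q_m^2\,\e^{-t(\lambda_m-\lambda)}
\]
is finite for $t>0$. As $\lambda_m-\lambda\ge1$ for $m\ne\rho$, we have $\eps(t)=O(\e^{-t})$ for $t\ge1$.

The main theorem uses the next lemma only with $\psi\equiv1$.

\begin{lemma}[Long times]\label{lem-long}
Let $\psi\ge0$ be a bounded symmetric Borel function on $[-1,1]^k$, even in each coordinate in types C and D. For $x\in W_1$ and $t>0$,
\[
\E_x[\psi(\sin B(t));\tau_1>t]=(1+\eta)\,\e^{-\lambda t}f(x)\int_{W_1}\psi(\sin y)f(y)\,\d y,\qquad|\eta|\le\eps(t).
\]
\end{lemma}

\begin{proof}
The function $g(y)=\sigma_1(y)\psi(\sin y)$ is alternating and odd across the faces of $I^k$. By Lemma~\ref{lem-reflect}, the left-hand side equals $\E_x[g(B(t))]$. By \eqref{regroup}, in $L^2(I^k)$,
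\[
g=\sum_{m\in M}c_m\Phi_m,\qquad c_m=\frac{(2/\pi)^k}{k!}\int_{I^k}g\,\Phi_m .
\]
Every $\Phi_m$ is odd across the faces as well, so a partial sum has the same $L^2$-error on each cube $I^k+\pi n$, $n\in\mathbb Z^k$. The series therefore converges in $L^2$ of the Gaussian law of $B(t)$, and
\[
\E_x[g(B(t))]=\sum_{m\in M}c_m\e^{-t\lambda_m}\Phi_m(x).
\]
Since $g\Phi_\rho\ge0$, we have $|c_m|\le q_mc_\rho$. Thus the terms with $m\ne\rho$ contribute at most $\eps(t)$ times the term with $m=\rho$. Finally, $\int_{I^k}g\Phi_\rho=\kappa k!\int_{W_1}g\Phi_\rho$, so \eqref{principal} gives $c_\rho\Phi_\rho=f\int_{W_1}gf$.
\end{proof}

\section{Exit regimes}\label{sec-exit}

One more estimate is needed, for starting points near the origin. Let $\xi$ be a standard Gaussian vector in $\R^k$, write $\int f=\int_{W_1}f(y)\,\d y$, and define
\begin{equation}\label{K}
K_0=\sqrt\kappa\,(2/\pi)^{k/2}\,2^\alpha\int f,\qquad K_r=\frac{\E[\sigma_r(\xi)\,\xi^\rho]}{\rho!},\quad r\in(0,\infty].
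\end{equation}

\begin{lemma}[Start near the origin]\label{lem-short}
Uniformly in $r\in(0,\infty]$ and $x\in W_r$ with $|x|\le1$,
\[
\P_x(\tau_r>1)=h(x)\big(K_r+O(|x|)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{sign} and \eqref{regroup},
\[
\e^{|x|^2/2}\,\P_x(\tau_r>1)=\E\big[\sigma_r(\xi)\e^{x\cdot\xi}\big]=\sum_{m\in M}b_m\det[x_j^{m_i}],\qquad b_m=\frac{\E[\sigma_r(\xi)\,\xi^m]}{m!}.
\]
The term with $m=\rho$ is $K_rh(x)$. For $m\ne\rho$, homogeneity and \eqref{divide} with $p_n(z)=z^n$ give
\[
\big|\det[x_j^{m_i}]\big|\le k!\,k^{|m|}\,|x|^{|m|-\alpha}h(x)\le k!\,k^{|m|}\,|x|\,h(x).
\]
It remains to note that $\sum_m|b_m|k^{|m|}\le\E\exp(k\sum_j|\xi_j|)<\infty$, a bound that does not depend on $r$.
\end{proof}

\begin{theorem}[The four regimes]\label{thm-exit}
Fix $k\in\N$ and $Z\in\{A,C,D\}$. Let $r(\cdot)$ be a positive function, let $r\in(0,\infty)$, and let $0<\theta_t\to0$. As $t\to\infty$,
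\[
\P_x(\tau_{r(t)}>t)\sim
\begin{cases}
\e^{-\lambda t/r^2}f(x/r)\int f&\text{if }r(t)\equiv r,\\
K_0\,h(x)\,r(t)^{-\alpha}\e^{-\lambda t/r(t)^2}&\text{if }1\ll r(t)\ll\sqrt t,\\
K_r\,h(x)\,t^{-\alpha/2}&\text{if }r(t)\sim r\sqrt t,\\
K_\infty\,h(x)\,t^{-\alpha/2}&\text{if }r(t)\gg\sqrt t.
\end{cases}
\]
This holds uniformly over all $x\in W_{r(t)}$ in the first case, over those with $|x|\le\theta_tr(t)$ in the second and third, and over those with $|x|\le\theta_t\sqrt t$ in the fourth. All the constants \eqref{K} lie in $(0,\infty)$, and
\begin{equation}\label{Kcond}
K_r=K_\infty\lim_{x\to0,\,x\in W}\P_x\big(B_{[0,1]}\subset rI^k\,\big|\,B_{[0,1]}\subset W\big).
\end{equation}
With $G=\prod_{j=1}^k\big(\Gamma(1+j/2)/\Gamma(3/2)\big)$,
\begin{equation}\label{Kinf}
K_\infty=\frac{\E|h(\xi)|}{k!\,\rho!}=\frac{G}{k!\,\rho!}\times
\begin{cases}
1&\text{if }Z=A,\\
2^{\alpha/2}\pi^{-k/2}\prod_{j=1}^k\Gamma(\frac{j+1}2)&\text{if }Z=C,\\
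2^{\alpha/2}\pi^{-k/2}\prod_{j=1}^k\Gamma(\frac j2)&\text{if }Z=D.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By Brownian scaling, Lemmas~\ref{lem-long} and~\ref{lem-short} say that, for $x\in W_r$,
\begin{align}
\P_x(\tau_r>t)&=\e^{-\lambda t/r^2}f(x/r)\,{\textstyle\int}f\;\big(1+O(\e^{-t/r^2})\big),&&t\ge r^2,\label{L}\\
\P_x(\tau_r>t)&=h(x)\,t^{-\alpha/2}\big(K_{r/\sqrt t}+O(|x|/\sqrt t)\big),&&t\ge|x|^2.\label{S}
\end{align}
The first case is \eqref{L}. So is the second, because \eqref{Fh} and \eqref{principal} give
\begin{equation}\label{fh}
f(x/r)\,{\textstyle\int}f=K_0\,r^{-\alpha}h(x)\big(1+O(|x|^2/r^2)\big),\qquad|x|\le r.
\end{equation}

The last two cases follow from \eqref{S} once we know that $r\mapsto K_r$ is continuous and positive on $(0,\infty]$. As $s\to r$, we have $\sigma_s(y)\to\sigma_r(y)$ whenever $\sigma_r(y)\ne0$, that is, for almost every $y$. For $r=\infty$ this uses \eqref{Fh}. Dominated convergence gives the continuity. Next, Lemma~\ref{lem-short} shows that
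\begin{equation}\label{Klim}
K_r=\lim_{x\to0,\,x\in W}\frac{\P_x(\tau_r>1)}{h(x)},\qquad r\in(0,\infty],
\end{equation}
so $K_r$ is non-decreasing in $r$. Inserting \eqref{L} and \eqref{fh} into \eqref{Klim} yields
\begin{equation}\label{Ksmall}
K_r=K_0\,r^{-\alpha}\e^{-\lambda/r^2}\big(1+O(\e^{-1/r^2})\big),\qquad 0<r\le1.
\end{equation}
Hence $K_r>0$ for small $r$, and so for all $r$. This proves the asymptotics. Dividing \eqref{Klim} by its case $r=\infty$ gives \eqref{Kcond}.

Antisymmetrising $\xi^\rho$ in \eqref{K} gives the first equality in \eqref{Kinf}. For the second we quote two standard limits of Selberg's integral \cite[Ch.~8]{AAR99}: $\E|h_A(\xi)|=G$, and for $b>0$,
\[
\int_{(0,\infty)^k}|h_A(u)|\prod_ju_j^{b-1}\e^{-u_j}\,\d u=G\prod_{j=1}^k\Gamma\big(b+\tfrac{j-1}2\big).
\]
The variables $u_j=\xi_j^2/2$ have density $(\pi u)^{-1/2}\e^{-u}$. Moreover, $|h(\xi)|=2^{\alpha/2}|h_A(u)|\prod_ju_j^{b-1/2}$, with $b=1$ in type C and $b=\frac12$ in type D.
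\end{proof}

\noindent\emph{Remark.} Formula \eqref{Kcond} is the definition of $K_r$ in \cite{KS10}. Our constants agree with those of \cite[Thm.~3.2]{KS10}, except that the value of $K_\infty$ printed there for type D is too small by the factor $2^{k-1}$. For $k=2$ this can be checked by hand. Then $W_D$ is a quadrant with orthonormal coordinates $(x_2\pm x_1)/\sqrt2$, so $\P_x(\tau_\infty>t)\sim(x_2^2-x_1^2)/(\pi t)$. Formula \eqref{Kinf} gives $1/\pi$, and the printed formula gives $1/(2\pi)$.

\medskip

The matching of neighbouring regimes has been proved along the way.

\begin{proposition}[Transitions]\label{prop-soft}
For fixed $k$ and $Z\in\{A,C,D\}$, we have $K_r\to K_\infty$ as $r\to\infty$, and $K_r\sim K_0r^{-\alpha}\e^{-\lambda/r^2}$ as $r\downarrow0$.
\end{proposition}

\begin{proof}
These are the continuity of $K_r$ at $r=\infty$ and \eqref{Ksmall}.
\end{proof}

This completes the proof of Theorem~\ref{thm-main}.

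\section{Large deviations in diverging dimension}\label{sec-LDP}

To let $k$ grow we need an explicit bound on $\eps(t)$. It comes from \eqref{torus} with geometrically spaced radii.

\begin{lemma}\label{lem-unif}
In type A, $\eps(t)\le\e^{1-k(t-8)}$ for all $k\in\N$ and $t\ge9$.
\end{lemma}

\begin{proof}
For $m\ne\rho$ write $m_i=i-1+\nu_i$, so that $0\le\nu_1\le\dots\le\nu_k$ and $\nu_k\ge1$. Put $S=\sum_ii\nu_i$ and $T=\sum_ii(i-1)$. Then $\lambda_m-\lambda\ge S$, and each of $|\nu|$, $k$ and $m_k$ is at most $S$.

Let $|z_j|=\e^j$ for all $j$. Since $\prod_{n\ge1}(1-\e^{-n})\ge1-\sum_{n\ge1}\e^{-n}\ge\e^{-1}$,
\[
|h(z)|\ge\prod_{i<j}\e^j(1-\e^{i-j})\ge\e^{T-k}.
\]
For a permutation $\beta$, the rearrangement inequality gives $\sum_i\nu_i\beta(i)\le S$, and therefore
\[
\sum_im_i\beta(i)\le S+T-\frac12\sum_i(\beta(i)-i)^2 .
\]
We also have $|U_n(z_j)|\le2^n\exp(nj+n\e^{-j}/2)$ and $\sum_{j\ge1}\e^{-j}/2\le0.3$. Summing over $\beta$, we get
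\[
\big|\det[U_{m_i}(z_j)]\big|\le2^{|m|}\,\e^{S+T+0.3m_k}\Big(\sum_{n\in\mathbb Z}\e^{-n^2/2}\Big)^k\le2^{|m|}\,\e^{S+T+0.3m_k+k}.
\]
As $\Phi_\rho=2^\alpha F$, inequality \eqref{torus} yields $q_m\le2^{|\nu|}\e^{S+0.3m_k+2k}\le\e^{4S}$. With $a=\e^{8-t}\le\e^{-1}$, it follows that
\[
\eps(t)\le\sum_{\nu\in\N_0^k,\ \nu_k\ge1}a^{S}=a^k\prod_{i=1}^k(1-a^i)^{-1}\le\e\,a^k.\qedhere
\]
\end{proof}

Put $\Sigma_A=[-1,1]$ and $\Sigma_C=[0,1]$, and give the set $\mathcal M_1(\Sigma_Z)$ of probability measures the weak topology. Write $L(y)=\frac1k\sum_i\delta_{y_i}$ and
\begin{align*}
R_A(\mu)&=\frac12\iint\log|x-y|^{-1}\,\mu(\d x)\mu(\d y)-d_A,\\
R_C(\mu)&=\frac12\iint\log|x^2-y^2|^{-1}\,\mu(\d x)\mu(\d y)-d_C,
\end{align*}
where $d_Z$ makes the infimum over $\mathcal M_1(\Sigma_Z)$ zero. Let $Q_k$ be the law on $[-1,1]^k$ with density proportional to $|h_A|$. As in \cite{KS10}, we use the following case of a theorem of Eichelsbacher and Stolz \cite[Thm.~3.1]{ES08}: under $Q_k$, the measure $L$ satisfies a large-deviation principle with speed $k^2$ and good rate function $R_A$.

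\begin{theorem}[Large-deviation principle]\label{thm-LDP}
Let $Z\in\{A,C\}$ and $t_k\ge9r_k^2>0$. Under $\P_x(\,\cdot\mid\tau_{r_k}>t_k)$, uniformly in $x\in W_{r_k}$, the measure $L(\sin(B(t_k)/r_k))$ satisfies a large-deviation principle on $\mathcal M_1(\Sigma_Z)$ as $k\to\infty$, with speed $k^2$ and good rate function $R_Z$.
\end{theorem}

\begin{proof}
By scaling we may take $r_k=1$. Let $Z=A$ and $k\ge2$, so that $\eps(t_k)\le\e^{-1}$ by Lemma~\ref{lem-unif}. For a Borel set $H\subset\mathcal M_1(\Sigma_A)$, apply Lemma~\ref{lem-long} to the indicator function of $\{L\in H\}$ and to $\psi\equiv1$, and divide. The substitution $y=\sin x$ turns $f(x)\,\d x$ into a multiple of $h(y)\,\d y$. Hence, for all $x\in W_1$,
\[
\tfrac13\,Q_k(L\in H)\le\P_x\big(L(\sin B(t_k))\in H\,\big|\,\tau_1>t_k\big)\le3\,Q_k(L\in H),
\]
and the principle carries over from $Q_k$.

Applied to each coordinate, the map $u\mapsto2u-\frac\pi2$ takes $W_C\cap I^k$ onto $W_A\cap I^k$ and runs the Brownian motion at four times its speed. We have $\sin(2u-\frac\pi2)=2\sin^2u-1$, and $y\mapsto2y^2-1$ is a homeomorphism from $\Sigma_C$ onto $\Sigma_A$ which pulls $R_A$ back to $R_C$. So type C follows from type A at time $4t_k$.
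\end{proof}

\begin{corollary}[Law of large numbers]
Under the assumptions of Theorem~\ref{thm-LDP}, the measure $L(\sin(B(t_k)/r_k))$ converges in conditional probability, uniformly in $x$. The limit has density $1/(\pi\sqrt{1-y^2})$ on $[-1,1]$ in type A, and $2/(\pi\sqrt{1-y^2})$ on $[0,1]$ in type C.
\end{corollary}

\begin{proof}
The first law is the equilibrium measure of $[-1,1]$, that is, the unique zero of $R_A$, see \cite[Ch.~I]{ST97}. The second is its preimage under $y\mapsto2y^2-1$, hence the unique zero of $R_C$. Apply the large-deviation upper bound to the complement of an open neighbourhood of that zero.
\end{proof}

\noindent\emph{Remark.} In \cite[Thm.~4.1]{KS10} the rate function of type C has the additional term $-\int\log x\,\mu(\d x)$, which leads to a different limit law. That term would correspond to a weight $\prod_jy_j^k$ in the ensemble of \cite{ES08}. The function $h_C$ contains only $\prod_jy_j$, which is not seen at speed $k^2$.

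\end{document}
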